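# Two-Sided Aggregation Error Bounds for Generalized Transportation Models with Random Supplies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A small a posteriori bound shows that an aggregated model is accurate, but a large one need not show that it is inaccurate. This paper establishes the converse in a probabilistic form. We consider a generalized transportation problem with $m$ sources and arbitrary positive costs and multipliers. Its customers are clustered arbitrarily and combined with demand-proportional weights. A fixed total supply, large enough for every division to be feasible, is divided among the sources uniformly at random. For a bound computed in linear time from the aggregated duals, we prove that a) its mean is at most $m$ times the mean actual error, and b) for every tolerance $\tau$ and every $\lambda>1$, the probability that the bound exceeds $\tau$ while the error is at most $\tau/\lambda$ does not exceed $1-(1-1/\lambda)^{m-1}$. Both constants are best possible. For the classical transportation problem the bound is the usual one based on the demand constraints. For general multipliers it uses one more constraint. Without that constraint no finite factor exists, even after any one of three standard dual searches.

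**Keywords:** Generalized Transportation Model; Aggregation; A Posteriori Error Bounds; Random Supplies

## 1 Introduction

Aggregation replaces a large optimization model by a smaller one at some loss in the objective value. This loss, the actual error, cannot be observed without solving the large model, so the modeler relies on upper bounds [10]. A priori bounds use only the data and the clustering. A posteriori bounds also use the dual solution of the aggregated model. If the bound is too large, the clusters are refined.

A posteriori bounds were developed by Zipkin for linear programs and for the transportation problem (TP) [14,15], and by Evans for the generalized transportation problem (GTP) [3]. They can be tightened by searching the duals along a line [4,7,12], or by a better localization, that is, a smaller set known to contain an optimal solution [4]. All these results say that the bound is at least the error.

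The opposite direction has been studied experimentally, by Norman, Rogers and Levy for the TP [8] and by Litvinchev and Rangel for the GTP [5]. In [5] the supplies were generated at random with a fixed total. Bounds that retain the demand constraints followed the error closely, while the localization using only the supply constraints behaved less well. These observations suggest two questions:

- When the supplies are random, is an a posteriori bound provably at most a multiple of the actual error, whatever the costs, multipliers and clusters?
- How often can the bound reject an aggregation that is in fact much more accurate than required?

We know of no earlier theoretical answer to either question. For fixed supplies no such multiple exists (Section 4.1). We show that if the total supply is divided uniformly at random among $m$ sources, and every division is feasible, then a suitable bound $\varepsilon$ and the actual error $\Delta$ satisfy

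$$E\Delta\le E\varepsilon\le m\,E\Delta,\qquad P(\Delta\le\tau/\lambda,\ \varepsilon>\tau)\le\frac{m-1}{\lambda}.$$

These estimates do not depend on the numbers of customers and clusters, or on the size of the coefficients. We also treat higher moments, the ratio of the bound to the error at individual supplies, and some nonuniform laws. The choice of bound matters: several bounds of [5] admit no finite factor even for two sources.

The method comes from convex geometry. Once the bound is written as in Proposition 2 below, the inequality $E\varepsilon\le mE\Delta$ for the uniform law is a form of the monotonicity of mixed volumes [11]. Similar comparisons of energies are standard in pluripotential theory [1]. Our proof uses an interpolation in the manner of McCann [6] and the measure contraction property of Ohta and Sturm (see [9]), but it is self-contained. Recently Xu [13] expressed the mean optimal cost of a TP with uniformly random supplies through a random assignment problem. That identity gives the mean error of an aggregated TP. It does not cover general multipliers and is not used here.

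Section 2 describes the models and the supply laws. Section 3 introduces the bound and proves the main result, Proposition 3. Section 4 shows that the constants are sharp and examines the other bounds.

## 2 The models and the random supplies

Let $S=\{1,\dots,m\}$, $m\ge2$, be the set of sources and $T$ a set of $n$ customers. The original problem is

$$
z^*(a)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_{j}d_{ij}x_{ij}\le a_i\ (i\in S),\quad \sum_i x_{ij}=b_j\ (j\in T),\quad x\ge0\Big\},\tag{OP}
$$

where all $c_{ij},d_{ij},b_j$ are positive. The TP is the case $d_{ij}=1$. For a partition of $T$ into clusters $T_1,\dots,T_K$, put

$$\bar b_k=\sum_{j\in T_k}b_j,\qquad \bar c_{ik}=\sum_{j\in T_k}\frac{b_j}{\bar b_k}c_{ij},\qquad \bar d_{ik}=\sum_{j\in T_k}\frac{b_j}{\bar b_k}d_{ij}.$$

The aggregated problem [3,5] is

$$
\bar z(a)=\min\Big\{\sum_{i,k}\bar c_{ik}X_{ik}\ :\ \sum_k\bar d_{ik}X_{ik}\le a_i,\quad \sum_iX_{ik}=\bar b_k,\quad X\ge0\Big\}.\tag{AP}
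$$

If $X$ is feasible for (AP), then $x_{ij}=b_jX_{ik}/\bar b_k$, $j\in T_k$, is feasible for (OP) and has the same cost. Hence the actual error $\Delta(a)=\bar z(a)-z^*(a)$ is nonnegative.

All data except the supplies are fixed. The supplies range over the simplex

$$\Omega=\Big\{a\ge0:\ \sum_ia_i=R\Big\},$$

and we assume that

$$R\ge\max_i\sum_jb_jd_{ij}.\tag{1}$$

This is exactly the condition for both problems to be feasible throughout $\Omega$. It is necessary at the vertices, and it is sufficient because $X_{ik}=\bar b_ka_i/R$ is then feasible.

The functions $z^*$ and $\bar z$ are continuous, convex and piecewise linear on $\Omega$. If $\bar u\ge0$ is an optimal vector of multipliers for the supply constraints of (AP) at $a$, then

$$\bar z(y)\ge\bar z(a)-\bar u\cdot(y-a),\qquad y\in\Omega.\tag{2}$$

We say that a probability law $P$ on $\Omega$ has *contraction exponent* $\nu\ge1$ if it has a density $\rho$ and

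$$P\big((1-t)A+ty\big)\ge(1-t)^\nu P(A)\tag{3}$$

for all Borel sets $A\subseteq\Omega$, all $y\in\Omega$ and all $0\le t<1$.

**Proposition 1.** *Condition (3) holds in the following cases:*

*(i) for the uniform law, with $\nu=m-1$;*

*(ii) for the Dirichlet law $\rho(a)\propto\prod_i a_i^{\alpha_i-1}$, where all $\alpha_i\ge1$, with $\nu=\sum_i\alpha_i-\min_i\alpha_i$;*

*(iii) for a positive density such that $|\ln\rho(a)-\ln\rho(a')|\le H\|a-a'\|_1/R$, with $\nu=m-1+2H$.*

**Proof.** The map $a\mapsto x=(1-t)a+ty$ multiplies volume in $\Omega$ by $(1-t)^{m-1}$. This proves (i), and it remains to compare $\rho(x)$ with $\rho(a)$.

For (ii), note that $x_i\ge(1-t)a_i$ for all $i$. Moreover $x_i\ge a_i$ for at least one $i$, because the totals agree. Therefore
$$\rho(x)\ge(1-t)^{\sum_i(\alpha_i-1)-\min_i(\alpha_i-1)}\rho(a).$$

For (iii), we have $\|x-a\|_1\le2Rt$, so $\rho(x)\ge e^{-2Ht}\rho(a)\ge(1-t)^{2H}\rho(a)$. ∎

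Case (iii) includes perturbations of any nominal supply vector $a^0$. For example, the density proportional to $\exp(-m\|a-a^0\|_1/(\sigma R))$ has exponent $m-1+2m/\sigma$.

## 3 The two-sided bounds

Let $W_d=\{x\ge0:\sum_ix_{ij}=b_j,\ j\in T\}$. For a localization $W\subseteq W_d$ and multipliers $u\ge0$, the general bound of [4,5] is

$$\varepsilon(u,W)=\bar z(a)+u\cdot a-\min_{x\in W}\sum_{i,j}(c_{ij}+u_id_{ij})x_{ij}\ \ge\ \Delta(a).\tag{4}$$

The multipliers of the demand constraints cancel for such $W$. The choice $\varepsilon(\bar u,W_d)$ is one of the bounds of [3].

### 3.1 The total-supply localization

We add to $W_d$ the sum of the supply constraints, and shift the duals so that the smallest is zero:

$$W_R=\Big\{x\in W_d:\ \sum_{i,j}d_{ij}x_{ij}\le R\Big\},\qquad u^0=\bar u-\big(\min_i\bar u_i\big)\mathbf 1 .$$

Here $\mathbf 1$ is the vector of ones. The bound studied in this paper is

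$$\varepsilon(a)=\varepsilon(u^0,W_R).$$

Its calculation is a linear multiple-choice knapsack problem, which takes $O(mn)$ arithmetic operations [2]. Dualizing the added constraint shows that $\varepsilon(a)=\min_{\mu\ge0}\varepsilon(u^0+\mu\mathbf 1,W_d)$. So the bound is also the result of a dual search from $\bar u$ along the direction $\mathbf 1$.

**Remark 1.** We have $\varepsilon(a)=\varepsilon(\bar u,W_d)$ in two cases.

First, let $R>\sum_jb_j\max_id_{ij}$. Then $W_R=W_d$. Some supply in (AP) is slack, so $u^0=\bar u$.

Second, let $d_{ij}$ be independent of $i$. Then either the first case applies or (1) is an equality. In the latter event $W_R=W_d$, and (4) is invariant under shifts along $\mathbf 1$. This covers the TP. It also covers the class $d_{ij}=p_it_j$ of [5], once the $i$th supply constraint is divided by $p_i$ and $\Omega$ is defined by the rescaled supplies.

The reason for choosing $W_R$ is the following formula.

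**Proposition 2.** *Let $\ell(y)=\bar z(a)-\bar u\cdot(y-a)$ be the affine function in (2). Then*

$$\varepsilon(a)=\max_{y\in\Omega}\big[\ell(y)-z^*(y)\big].\tag{5}$$

**Proof.** Since $\mathbf 1\cdot(y-a)=0$ on $\Omega$, we may replace $\bar u$ by $u^0$ in $\ell$. The right side of (5) then equals

$$\bar z(a)+u^0\cdot a-\min_{y\in\Omega}\big[z^*(y)+u^0\cdot y\big].$$

The last minimum is that of $\sum c_{ij}x_{ij}+u^0\cdot y$ over all $x\in W_d$ and $y\in\Omega$ with $y_i\ge\sum_jd_{ij}x_{ij}$ for every $i$. For a given $x\in W_d$, such a $y$ exists exactly when $x\in W_R$. The least value of $u^0\cdot y$ is then $\sum u^0_id_{ij}x_{ij}$, obtained by placing the surplus at a source with $u_i^0=0$. Comparison with (4) gives (5). ∎

### 3.2 Estimating the actual error from below

By (5), a large bound at $a$ implies a large error at some other supply vector $y$. One such vector says little about the mean error, since many $a$ may point to the same $y$. However, the error is also large on the way from $a$ to $y$, and we show that these paths do not collide.

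Below, $\binom{\nu+q}{q}$ denotes $\Gamma(\nu+q+1)/(\Gamma(\nu+1)\Gamma(q+1))$.

**Proposition 3.** *Suppose that (1) holds and that the supply law has contraction exponent $\nu$. Then, for every nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ and every $0\le t<1$,*

$$E\,\phi(\Delta)\ \ge\ (1-t)^\nu\,E\,\phi\big((1-t)\Delta+t\varepsilon\big).\tag{6}$$

*Moreover, for every real $q\ge1$,*

$$E\,\varepsilon^q\ \le\ \binom{\nu+q}{q}\,E\,\Delta^q.\tag{7}$$

**Proof.** Write $\bar z=\max_r\ell_r$ on $\Omega$, with finitely many distinct affine functions $\ell_r$. Let $C_r$ be the set of relative interior points of $\Omega$ at which $\ell_r$ is the unique maximizer. Discard the indices for which $C_r$ is empty. By continuity this does not change the maximum. The sets $C_r$ are disjoint and cover $\Omega$ up to a null set.

At a point $a\in C_r$, the only affine function on $\Omega$ that supports $\bar z$ is $\ell_r$. By (2) and (5), whichever optimal dual is used,

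$$\varepsilon(a)=\varepsilon_r:=\max_{y\in\Omega}\big[\ell_r(y)-z^*(y)\big]\ge0,\qquad a\in C_r.$$

Choose a point $y_r$ attaining this maximum, and put $C_r(t)=(1-t)C_r+ty_r\subseteq\Omega$.

*Step 1: two inequalities.* Let $a\in C_r$, $0\le t<1$ and $x=(1-t)a+ty_r$. For $s\ne r$ we have

$$\ell_r(a)>\ell_s(a),\qquad \ell_r(y_r)-\varepsilon_r=z^*(y_r)\ge\ell_s(y_r)-\varepsilon_s.$$

Combining these with weights $1-t$ and $t$ gives

$$\ell_r(x)-t\varepsilon_r>\ell_s(x)-t\varepsilon_s\qquad(s\ne r).\tag{8}$$

Consequently, for each fixed $t$, the sets $C_r(t)$ are pairwise disjoint. Next, the convexity of $z^*$ gives

$$z^*(x)\le(1-t)z^*(a)+tz^*(y_r)=\ell_r(x)-t\varepsilon_r-(1-t)\Delta(a).\tag{9}$$

*Step 2: proof of (6).* Since $\bar z\ge\ell_r$, inequality (9) implies $\Delta(x)\ge(1-t)\Delta(a)+t\varepsilon_r$. Condition (3) says that $P$ restricted to $C_r(t)$ dominates $(1-t)^\nu$ times the image of $P$ restricted to $C_r$ under the map $a\mapsto x$. Using the disjointness from Step 1, we obtain

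$$E\phi(\Delta)\ge\sum_r\int_{C_r(t)}\phi(\Delta)\,dP\ge(1-t)^\nu\sum_r\int_{C_r}\phi\big((1-t)\Delta(a)+t\varepsilon_r\big)\,dP(a).$$

This is (6).

*Step 3: proof of (7).* Fix $x\in\Omega$ and define

$$w(t)=\bar z(x)-\max_r\big[\ell_r(x)-t\varepsilon_r\big],\qquad 0\le t\le1.$$

This function is continuous, piecewise linear and nondecreasing, and $w(0)=0$. Suppose that $x\in C_r(t)$ with $0<t<1$. By (8),

$$w(t)=\bar z(x)-\ell_r(x)+t\varepsilon_r,\qquad w'(t)=\varepsilon_r.$$

By $\bar z\ge\ell_r$ and (9), it follows that $t\varepsilon_r\le w(t)\le\Delta(x)$. In particular, $(w^q)'(t)\ge qt^{q-1}\varepsilon_r^q$.

The values of $t$ with $w(t)\le\Delta(x)$ form an interval starting at $0$. The integral of $(w^q)'$ over that interval is at most $\Delta(x)^q$. For each $t$, at most one set $C_r(t)$ contains $x$. Hence

$$\Delta(x)^q\ \ge\ \sum_r\varepsilon_r^q\int_0^1qt^{q-1}\,\mathbb 1\{x\in C_r(t)\}\,dt.$$

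Taking expectations and applying (3), we get

$$E\Delta^q\ge\sum_r\varepsilon_r^qP(C_r)\int_0^1qt^{q-1}(1-t)^\nu\,dt=\binom{\nu+q}{q}^{-1}E\varepsilon^q.\qquad∎$$

The questions of the introduction can now be answered.

**Corollary.** *Under the assumptions of Proposition 3:*

*(a) $E\Delta\le E\varepsilon\le(\nu+1)E\Delta$.*

*(b) For all $\tau\ge0$ and $\lambda>1$,*
$$P(\Delta\le\tau/\lambda,\ \varepsilon>\tau)\le1-(1-1/\lambda)^\nu\le\nu/\lambda.$$

*(c) For every $\eta>0$,*
$$E\,\frac{\varepsilon-\Delta}{\Delta+\eta}\le\nu\ln\Big(1+\frac{E\Delta}{\eta}\Big).$$

**Proof.** Part (a) follows from (4) and from (7) with $q=1$.

For (b), let $A$ be the event in question, and put $p=P(\Delta>\tau/\lambda)$ and $\beta=(1-1/\lambda)^\nu$. Take $t=1/\lambda$, and let $\phi$ be the indicator of $(\tau/\lambda,\infty)$. The quantity $(1-t)\Delta+t\varepsilon$ exceeds $\tau/\lambda$ on $A$, and also on the disjoint event $\{\Delta>\tau/\lambda\}$. Thus (6) gives $p\ge\beta\,(p+P(A))$, whence

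$$P(A)\le(1-\beta)(p+P(A))\le1-\beta.$$

The second inequality in (b) is Bernoulli's.

For (c), take $\phi(s)=\ln(1+s/\eta)$. Inequality (6) is an equality at $t=0$, so the right derivative of its right side at $0$ is nonpositive. Since $\Delta$ and $\varepsilon$ are bounded, we may differentiate under the expectation to obtain

$$E\big[\phi'(\Delta)(\varepsilon-\Delta)\big]\le\nu\,E\phi(\Delta).$$

Jensen's inequality completes the proof. ∎

Part (a) brackets the mean error by a quantity that can be estimated by solving aggregated problems only. Part (b) limits the probability of a needless refinement. With $\tau=0$ and $\lambda\to\infty$, it also shows that the bound vanishes at almost every supply vector at which the aggregation is exact. Part (c) concerns individual supply vectors. By Markov's inequality, with probability at least $1-\delta$,

$$\varepsilon\le\Delta+\frac{\nu}{\delta}\ln\Big(1+\frac{E\Delta}{\eta}\Big)(\Delta+\eta).$$

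All these estimates remain true for any valid bound that is at most $\varepsilon$. In the cases of Remark 1, this includes every tightening of $\varepsilon(\bar u,W_d)$ by a smaller localization or by a dual search.

**Remark 2.** The proofs of Propositions 2 and 3 apply to any linear program $\min\{c\cdot x: Dx\le a,\ x\in W\}$, where $D\ge0$ and $W$ is a polytope in the nonnegative orthant. The aggregated problem may be any restriction to a fixed smaller polytope that is feasible throughout $\Omega$, such as a restricted master problem. In particular, assumption (1) can be dropped if unmet demand may be bought, at any given prices, from an emergency source with no supply constraint. That source is not counted in $m$, and its flows do not enter the constraint defining $W_R$.

## 4 Worst-case study

### 4.1 Sharpness of the constants

One family of classical transportation problems is extremal for the results above. Let $R=1$, and let $\psi$ be a convex piecewise linear function on $[0,1]$ with $\psi(0)=0$. Suppose that it has slope $\gamma_k\ge0$ on its $k$th piece, which has length $\beta_k$.

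Fix $0<\theta<1$. Cluster $k$ consists of two customers:

- one with demand $(1-\theta)\beta_k$ and cost $0$ at source 1;
- one with demand $\theta\beta_k$ and cost $\gamma_k/\theta$ at source 1.

All costs at the other sources are $0$. Adding a constant makes all costs positive and changes neither $\Delta$ nor $\varepsilon$.

Every supply is used up, and source 1 serves the cheapest demand first. Hence $\bar z(a)=\psi(a_1)$. Also $z^*\ge0$, with $z^*(a)=0$ whenever $a_1\le1-\theta$. By (5), for almost every $a$,

$$\psi(a_1)+\psi'(a_1)(1-\theta-a_1)\le\varepsilon(a)\le\psi(a_1)+\psi'(a_1)(1-a_1).\tag{10}$$

Therefore, as $\theta\to0$, boundedly and almost everywhere,

$$\Delta\to\psi(a_1),\qquad\varepsilon\to\psi(a_1)+\psi'(a_1)(1-a_1).\tag{11}$$

Taking $\psi(x)=\max\{0,x-x_0\}$ with $x_0$ just below $a_1$ shows that $\varepsilon/\Delta$ is unbounded at any fixed interior supply vector. Some averaging is thus unavoidable.

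**Proposition 4.** *The following hold already for the TP with $m$ sources.*

*(i) For every Dirichlet law in Proposition 1, including the uniform law, and every $q\ge1$, the constant in (7) cannot be lowered.*

*(ii) For no supply law with a density can the factor in part (a) of the Corollary be smaller than $m$.*

*(iii) For the uniform law, the value $1-(1-1/\lambda)^{m-1}$ in part (b) cannot be lowered for any $\lambda>1$.*

*(iv) For the uniform law and every integer $L\ge1$, there are an instance and an $\eta>0$ such that $\ln(1+E\Delta/\eta)\le2L$, while $(\varepsilon-\Delta)/(\Delta+\eta)\ge(m-1)L/2$ with probability greater than $1/3$.*

**Proof.** (i) Number the sources so that $\alpha_1$ is smallest. Then $Y=1-a_1$ has density proportional to $y^{\nu-1}(1-y)^{\alpha_1-1}$. Take $\psi(x)=\max\{0,x-1+h\}$ with $0<h<1$.

The limits in (11) are $h-Y$ and $h$ on the event $\{Y<h\}$, and zero elsewhere. Conditionally on that event, the density of $Y/h$ tends to $\nu y^{\nu-1}$ as $h\to0$. Letting first $\theta$ and then $h$ tend to zero gives

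$$\frac{E\Delta^q}{E\varepsilon^q}\to\int_0^1\nu y^{\nu-1}(1-y)^q\,dy=\binom{\nu+q}{q}^{-1}.$$

(ii) Number the sources so that $Ea_1\le1/m$, and take $\psi(x)=x$. By (11), $E\varepsilon\to1$ and $E\Delta\to Ea_1$.

(iii) Take $\psi(x)=x$ and $\tau=1-2\theta$. By (10), $\varepsilon>\tau$ almost everywhere, while $\Delta\le a_1$. The probability in (b) is therefore at least $P(a_1\le\tau/\lambda)=1-(1-\tau/\lambda)^{m-1}$. Now let $\theta\to0$.

(iv) Put $\nu=m-1$ and $\eta=1/(2\nu L)$. Let $\psi$ have slope $2^k$ on $[(k-1)\eta,k\eta]$ for $k=1,\dots,L$, and slope $2^L$ afterwards. Take $\theta=2^{-L-2}$. Since $E\Delta\le2^L/m$, we have

$$\ln(1+E\Delta/\eta)\le\ln(1+2L\,2^L)\le2L.$$

If $a_1$ lies inside the $k$th interval, then $a_1\le1/2$ and $\Delta=\psi(a_1)$. Hence $\Delta+\eta\le(2^{k+1}-1)\eta$, and (10) gives

$$\varepsilon-\Delta\ge2^k(1/2-\theta)\ge(2^{k+1}-1)/4.$$

The ratio is thus at least $1/(4\eta)=\nu L/2$. The $L$ intervals have total probability $1-(1-1/(2\nu))^\nu\ge1-e^{-1/2}>1/3$. ∎

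By (iv), part (c) of the Corollary has the right order for the uniform law, and its logarithm cannot be removed.

### 4.2 The other bounds

Besides $W_d$, the localizations considered in [5] include

$$W_{bd}=\{x\in W_d:\ x_{ij}\le\min(b_j,a_i/d_{ij})\},\qquad W_s=\Big\{x\ge0:\ \sum_jd_{ij}x_{ij}\le a_i,\ i\in S\Big\}.$$

Three line searches from $\bar u$ are compared there. Their directions are $\bar u$ itself [7], the right-hand side vector $a$ [12], and the projected gradient [4].

For the TP, the a priori bounds of [5] maximize $\sum(\bar c_{ik(j)}-c_{ij})x_{ij}$ over a set containing all feasible solutions of (OP), where $k(j)$ is the cluster of $j$. Their tightened versions are never smaller than the maximum over the feasible set itself. The a posteriori bound for $W_s$ is

$$\sum_ia_i\max_j\max\{0,\ \hat v_j-c_{ij}-\bar u_i\}.\tag{12}$$

Here $\hat v$ may be any vector with $\sum_{j\in T_k}b_j\hat v_j=\bar b_k\bar v_k$ for all $k$, where $\bar v_k$ are the optimal multipliers of the aggregated demand constraints.

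**Proposition 5.** *Let $m=2$, let (1) hold, and let the supplies be uniform on $\Omega$. None of the following bounds has its mean bounded by a constant times $E\Delta$ over all instances:*

*(i) for the GTP, $\varepsilon(\bar u,W_d)$ and $\varepsilon(\bar u,W_{bd})$, either as they stand or after any one of the three line searches;*

*(ii) for the TP, the a priori bounds above, and the bound (12) with any admissible $\hat v$.*

**Proof.** (i) Take one cluster of two customers with unit demands, and let

$$(c_{ij})=\begin{pmatrix}1&3\\3&1\end{pmatrix},\qquad(d_{ij})=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad R=4+\theta,\quad0<\theta\le1.$$

Then $\bar z=4$ for all supplies with total at least $4$, so $\bar u=0$ in the relative interior of $\Omega$. Since $c_{ij}+d_{ij}=4$, every $x\in W_R$ costs at least $8-R$. Thus $\Delta\le\varepsilon\le\theta$.

Split each customer into six identical copies of demand $1/6$, which changes none of these values. Consider the event $1/2\le a_1\le1$, whose probability is at least $1/10$. On this event $a_2\ge3$ and $W_{bd}=W_d$.

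In (4), test the three plans that serve each customer from its cheaper source, everything from source 2, and everything from source 1. For all $u\ge0$ they give, respectively,

$$\varepsilon(u,W_d)\ge2-3u_1,\qquad\varepsilon(u,W_d)\ge u\cdot a-4u_2,\qquad\varepsilon(u,W_d)\ge u\cdot a-4u_1.$$

If $u_2=0$, the second expression is at least $u_1/2$. If $u_2\ge3u_1$, the third is at least $5u_1$. In either case

$$\varepsilon(u,W_d)\ge\max\{2-3u_1,\ u_1/2\}\ge2/7.$$

The three search directions are $0$, $a$ and $(3-a_1,0)$. The last arises because the minimizer in (4) at $u=0$ puts a load of $3$ on each source. Every nonnegative point on these lines has $u_2=0$ or $u_2\ge3u_1$. So each of the bounds has mean at least $1/35$, while $E\Delta\le\theta$.

(ii) Let $R=1$. For $k=1,\dots,K$, let cluster $k$ consist of two customers $k^-$ and $k^+$, each with demand $1/(2K)$. Their costs are $k-\tfrac12$ and $k+\tfrac12$ at source 1, and $1$ at source 2.

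Both problems fill source 1 in the order of the clusters. The error arises only in the cluster that is split between the sources, and it is at most $1/(4K)$.

The feasible plan in which source 1 serves the customers $k^-$ first shows that every a priori bound is at least $\tfrac12\min(a_1,a_2)$.

For almost every $a$, some cluster $k$ is split in (AP), so that $\bar v_k=k+\bar u_1=1+\bar u_2$. Since $\hat v_{k^-}+\hat v_{k^+}=2\bar v_k$,

$$\big(\hat v_{k^-}-c_{1k^-}-\bar u_1\big)+\big(\hat v_{k^+}-c_{2k^+}-\bar u_2\big)=\tfrac12.$$

Hence (12) is also at least $\tfrac12\min(a_1,a_2)$. This quantity has mean $1/8$, and $K$ is arbitrary. ∎

## 5 Conclusions

For customer aggregation in the GTP, an a posteriori bound can estimate the error from both sides. When a fixed total supply is divided uniformly at random among $m$ sources and every division is feasible, the bound based on $W_R$ exceeds the actual error by a factor of at most $m$ in the mean. It also rarely rejects a model whose error is below the tolerance by a factor much larger than $m$. The factor $m$ is sharp, and no other supply law with a density gives a smaller one for this bound.

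The localization is essential. For the TP the demand constraints suffice, whereas the supply constraints alone do not. This agrees with the contrast observed in [5]. For general multipliers, the demand constraints can fail even after the usual dual searches. Adding the total-supply constraint restores the guarantee without changing the order of the computational cost.

The constants are worst-case values over all instances, and we have made no computational study of their typical size. It remains open whether another bound computable in linear time has a mean overestimation factor of order smaller than $m$.
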